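# Global Robust Exact Output Regulation for Nonlinear Systems in Output Feedback Form with $O(\sqrt t)$ Event-Triggered Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns event-triggered global robust output regulation of smooth nonlinear systems in output feedback form with any relative degree. We keep the setting in which Liu and Huang obtained practical regulation: a neutrally stable exosystem, a polynomial steady-state input, input-to-state stable inverse dynamics, constant parameters in a known compact set, and exact measurements. First, we reduce the problem to stabilization with a decaying input error. Second, we predict the tracking error by the weighted median of a bank of models. Third, we bound the number of events by counting wrong predictions. The error converges to zero exponentially, the inter-event times of each solution have a positive lower bound, and only $O(\sqrt t)$ error samples are transmitted on $[0,t]$. The input varies between samples and the memory of the controller grows with time. A finite-dimensional version keeps the asymptotic sampling rate below any prescribed positive number. Finally, an example shows that no deterministic scheme can lower the order $\sqrt t$ over this class of plants with bounds uniform in the parameter. Even without uniformity, the exponent $1/2$ cannot be lowered.

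## I. Introduction

Robust output regulation asks an uncertain plant to track references and reject disturbances produced by an exosystem. The linear theory rests on the internal model principle [2]. For nonlinear plants, the framework of [3] turns the problem into the stabilization of an augmented system, and [4] carries this out globally for systems in output feedback form.

Event-triggered control samples the plant only when a monitored condition is violated [5]. Liu and Huang applied it to global regulation, first for relative degree one [6] and then for any relative degree [1]. The main theorem of [1] provides, for each $\epsilon>0$, a Zeno-free design with $\limsup_{t\to\infty}|e(t)|\le\epsilon$. The resulting bound on the number of events is linear in time.

Later work removed the residual error in several settings. References [7], [8] obtained asymptotic regulation without Zeno behavior by running the internal model continuously at the actuator; the design in [8] treats lower triangular systems with partial state feedback. Reference [9] obtained semi-global exponential regulation by periodic event-triggered output feedback. Reference [10] obtained global exact regulation without Zeno behavior for a class of nonlinear systems by dynamic event-triggered output feedback. For first-order plants, [11] gives event-triggered funnel tracking. To our knowledge, no result in this line shows that the average sampling rate can tend to zero, or determines how many samples are needed.

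In this paper, we answer both questions under the assumptions of [1]. As in [1], the controller receives only the samples $e(t_k)$.

1. We achieve global, exact and exponential regulation with a positive minimum inter-event time and $O(\sqrt t)$ events on $[0,t]$ (Theorem 3.1). The plant may be unstable, the parameters may enter nonlinearly, and no identifiability or excitation condition is imposed.
2. For deterministic schemes, the order $\sqrt t$ is optimal over the class when the bounds are uniform in the parameter. For individual parameter values, no order below $\sqrt{t/\ln t}$ can be guaranteed (Theorem 4.1).

The controller differs from that of [1] in two respects. Its output is not constant between samples, which Proposition 2.1 shows to be necessary in general. Its dimension also grows with time. Corollary 3.1 gives a finite-dimensional variant and a variant with piecewise constant input.

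Several ingredients are borrowed. The coordinates and the recursive stabilizer come from [1], [4]. Triggering on the input error appears in [1], [7], and exponentially decaying thresholds in [12]. Model-based prediction between transmissions is used in [13], [14], and [15] learns the model in order to communicate less. Banks of models are standard in supervisory control [16]. Our weights follow the weighted majority algorithm of Littlestone and Warmuth [17], and mistake bounds were used for robust control in [18]. The counting in Lemma 3.2 is related to the eluder dimension of linear classes [19].

Section II formulates the problem, Section III presents the design, Section IV proves the lower bounds, and Section V concludes. The Appendix contains one proof and a technical lemma.

**Notation.** $\operatorname{col}(\cdot)$ stacks vectors, $\|\cdot\|$ is the Euclidean or induced norm, and smooth means $C^\infty$. The triggering times are $0=t_0<t_1<\cdots$, and $\mathcal N(t)$ is the number of them in $[0,t]$.

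## II. Problem Formulation and Preliminaries

The plant and the exosystem are
$$
\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x_i&=g_i(z,y,v,w)+x_{i+1},\quad i=1,\dots,r-1,\\
\dot x_r&=g_r(z,y,v,w)+b(w)u,\qquad y=x_1,\\
\dot v&=Sv,\qquad e=y-q(v,w).
\end{aligned}\tag{1}
$$
Here $z\in\mathbb R^{n_z}$, the variables $x_i$ and $u$ are scalar, and $w$ is an unknown constant vector. The matrix $S$ and all functions are known, the functions are smooth, and $b(w)>0$. We write $\mu=\operatorname{col}(v,w)$.

**Problem 2.1.** Given compact sets $\mathbb V$ and $\mathbb W$, find a control law driven only by the samples $e(t_k)$, and a triggering mechanism using only $e$ and the controller variables, such that for all $v(0)\in\mathbb V$, $w\in\mathbb W$ and all initial plant states:

1. the closed-loop solution exists and is bounded on $[0,\infty)$;
2. $e(t)\to0$;
3. $\inf_k(t_{k+1}-t_k)>0$ and $\mathcal N(t)/t\to0$.

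The following assumptions are taken from [1].

**Assumption 2.1.** The eigenvalues of $S$ are semi-simple and lie on the imaginary axis.

Thus $\exp(St)$ is bounded. We enlarge $\mathbb V$ to a compact set invariant under the exosystem and put $\Omega=\mathbb V\times\mathbb W$.

**Assumption 2.2.** There is a smooth function $\mathbf z(v,w)$ satisfying $\frac{\partial\mathbf z}{\partial v}Sv=f(\mathbf z,q,v,w)$ for all $v,w$.

Define $\mathbf x_1=q$, $\mathbf x_{i+1}=\frac{\partial \mathbf x_i}{\partial v}Sv-g_i(\mathbf z,q,v,w)$ for $1\le i\le r$, and $\mathbf u=\mathbf x_{r+1}/b$.

**Assumption 2.3.** The steady-state input $\mathbf u(v,w)$ is polynomial in $v$, with $w$-dependent coefficients.

The next proposition, proved in Appendix A, shows why the input must be allowed to change between samples. It is a form of the classical intersample ripple obstruction [20].

**Proposition 2.1.** Let Assumptions 2.1–2.3 hold. Consider a solution of (1) on $[0,\infty)$ with $e\to0$ and $z-\mathbf z(v,w)\to0$, along which $\mathbf u(v(t),w)$ is not constant. If $u$ is constant between consecutive triggering times, then $\mathcal N(t)/t\to\infty$.

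We now recall the reduction in [1, Section II]. Under Assumptions 2.1–2.3, there are a Hurwitz matrix $M$, a column $N$, a row $\Psi$ and a smooth function $\theta(v,w)$ with $\dot\theta=M\theta+N\mathbf u$ and $\mathbf u=\Psi\theta$. Let $A_c$ be the $r\times r$ upper shift matrix and $B=\operatorname{col}(0,\dots,0,1)$. Choose $\lambda\in\mathbb R^r$ so that $A_o=A_c-\lambda[1\ 0\cdots0]$ is Hurwitz. We attach the internal model and the input filter
$$
\dot\eta=M\eta+Nu,\qquad \dot\zeta=A_o\zeta+B\bar u,\qquad \bar u=u-\Psi\eta. \tag{2}
$$
Put $\bar z=z-\mathbf z$, $\bar x_i=x_i-\mathbf x_i$, and
$$
\bar\eta=\eta-\theta-\frac1b\sum_{i=1}^rM^{r-i}N\bar x_i,\qquad
\xi_i=\frac1b\Big(\bar x_i-\sum_{j<i}\Psi M^{i-j-1}N\,\bar x_j\Big).
$$
Then $e=b\xi_1$, and differentiation gives
$$
\begin{aligned}
\dot{\bar z}&=\bar f(\bar z,e,\mu),\qquad \dot{\bar\eta}=M\bar\eta+G_0(\bar z,e,\mu),\\
\dot\xi&=A_c\xi+B(\Psi\bar\eta+\bar u)+G(\bar z,e,\mu),
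\end{aligned}
$$
where $\bar f,G_0,G$ are smooth and vanish at $(\bar z,e)=0$.

Let $\bar\xi=\xi-\zeta$, $Y=\operatorname{col}(\bar\eta,\bar\xi)$, $Z=\operatorname{col}(\bar z,Y)$ and $\zeta_{r+1}=\bar u$. Since $\zeta_1=e/b-\bar\xi_1$, we obtain the extended augmented system
$$
\begin{aligned}
\dot{\bar z}&=\bar f(\bar z,e,\mu),\qquad
\dot Y=\begin{bmatrix}M&0\\B\Psi&A_o\end{bmatrix}Y+\phi_0(\bar z,e,\mu),\\
\dot e&=b(w)\zeta_2+\phi_1(Z,e,\mu),\\
\dot\zeta_i&=\zeta_{i+1}+\phi_i(Z,e,\mu),\quad i=2,\dots,r.
\end{aligned}\tag{3}
$$
Every $\phi_i$ is smooth and vanishes at $(Z,e)=0$.

## III. Main Result

The last assumption is also that of [1].

**Assumption 3.1.** There are a $C^1$ positive definite proper function $V_0(\bar z)$, a smooth positive definite function $\gamma_0$, and $\alpha_0\in\mathcal K_\infty$ with $\limsup_{s\to0^+}s^2/\alpha_0(s)<\infty$, such that
$$
\frac{\partial V_0}{\partial\bar z}\bar f(\bar z,e,\mu)\le-\alpha_0(\|\bar z\|)+\gamma_0(e)
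$$
for all $\bar z$, $e$ and $\mu\in\Omega$.

Under this assumption, $e\to0$ implies $\bar z\to0$, so the condition on $z$ in Proposition 2.1 is automatic.

For smooth positive functions $\rho_1,\dots,\rho_r$, define
$$
\check\zeta_1=e,\qquad \check\zeta_{i+1}=\zeta_{i+1}+\rho_i(\check\zeta_i)\check\zeta_i,\qquad
\kappa(e,\zeta)=-\rho_r(\check\zeta_r)\check\zeta_r. \tag{4}
$$
Let $X=\operatorname{col}(Z,\check\zeta_1,\dots,\check\zeta_r)$, and let $n$ be its dimension. Then (3) takes the form
$$
\dot X=F(X,\mu)+D(w)\bar u,\qquad e=CX, \tag{5}
$$
with $F,D$ smooth, $F(0,\mu)=0$ and $\|C\|=1$. The feedback $\kappa$ is a smooth function of $X$ that vanishes at the origin. Bounded sets of $X$ correspond to bounded sets of $(z,x,\eta,\zeta)$, uniformly on $\Omega$.

By Lemma A.1, we can fix the $\rho_i$ and a $C^1$ positive definite proper function $U(X)$ such that
$$
\frac{\partial U}{\partial X}\big(F(X,\mu)+D(w)\bar u\big)\le-\|X\|^2+\big(\bar u-\kappa(e,\zeta)\big)^2 \tag{6}
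$$
for all $X$, $\bar u$ and $\mu\in\Omega$. Although $U$ is only $C^1$, this inequality yields an exponential estimate.

**Lemma 3.1.** Under Assumptions 2.1–2.3 and 3.1, there are $\gamma\in(0,1]$ and $R\ge1$ with the following property, where $\delta(t)=\exp(-\gamma t)$. For every $\nu>0$ there are $R_\nu$ and $\tau_\nu$ such that every solution of (5) with $\mu(0)\in\Omega$, $\|X(0)\|\le\nu$ and
$$
|\bar u(t)-\kappa(e(t),\zeta(t))|\le2\delta(t) \tag{7}
$$
satisfies, on its interval of existence,
$$
\|X(t)\|\le R_\nu\delta(t)\quad(t\ge0),\qquad \|X(t)\|\le R\delta(t)\le1\quad(t\ge\tau_\nu). \tag{8}
$$

*Proof:* Let $A_*(\mu)$ be the Jacobian of $F+D\kappa$ at $X=0$. There is $c_1>0$ with $\|F+D\kappa-A_*X\|\le c_1\|X\|^2$ for $\|X\|\le1$ and $\mu\in\Omega$. The gradient of $U$ is continuous and vanishes at the minimum $X=0$. Hence (6) gives, near the origin,
$$
\frac{\partial U}{\partial X}A_*(\mu)X\le-\Big(1-c_1\Big\|\frac{\partial U}{\partial X}\Big\|\Big)\|X\|^2\le-\tfrac12\|X\|^2 .
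$$
Thus $\dot X=A_*(\mu(t))X$ is uniformly asymptotically stable, with estimates that depend only on $U$ and this neighborhood. By linearity, its transition matrix is bounded by $c_2\exp(-3\gamma(t-s))$ for $t\ge s$, where $c_2$ and $\gamma\in(0,1]$ do not depend on $\mu(\cdot)$ [21, Theorems 4.9 and 4.11].

By (6), system (5) is input-to-state stable with respect to $\bar u-\kappa$, uniformly on $\Omega$ [21, Theorem 4.19]. By (7), the solutions under consideration are therefore uniformly bounded and tend to zero uniformly. In particular, $\|X(t)\|\le\min\{1,\gamma/(c_1c_2)\}$ after a time $\tau'$ that depends only on $\nu$.

Let $\bar D=\max_{\mathbb W}\|D\|$. Variation of constants and Gronwall's inequality give
$$
\|X(t)\|\le c_2\exp(-2\gamma(t-\tau'))+\frac{2c_2\bar D}{\gamma}\delta(t),\qquad t\ge\tau'.
$$
This proves (8) with $R=1+2c_2\bar D/\gamma$. $\square$

We next fix the design constants. Let $A(\mu)=\frac{\partial F}{\partial X}(0,\mu)$ and $L=2+\max_\Omega\|A\|$. Choose $\ell\ge1$ such that
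$$
|\kappa(e+d,\zeta)-\kappa(e,\zeta)|\le\ell|d|\qquad\text{for }\|X\|\le1,\ |d|\le2. \tag{9}
$$
Choose $\Lambda\ge1$ such that $|\dot e|\le\Lambda\delta$ whenever $\|X\|\le R\delta\le1$ and (7) holds. Put $h=1/(3\ell\Lambda)$. None of these constants depends on $\nu$.

**The bank with window length $T\ge1$.** Put $H=\exp(LT)$. Choose a finite set $P\subset\Omega$ such that every point of $\Omega$ is within $H^{-(n+3)}$ of $P$. Since $\Omega$ is a bounded subset of a Euclidean space, we can arrange that
$$
\ln|P|\le c_3T, \tag{10}
$$
with $c_3$ independent of $T$.

Each model $p=(v_p,w_p)\in P$ has the signal $\mu_p(t)=\operatorname{col}(\exp(St)v_p,w_p)$ and a weight $W_p$, which equals $1$ when the bank is started. The bank operates on consecutive windows $[\tau,\tau+T)$. On each window, model $p$ computes
$$
\begin{aligned}
\dot X_p&=A(\mu_p)X_p+D(w_p)\bar u,& X_p(\tau)&=0,\\
\dot\Phi_p&=A(\mu_p)\Phi_p,& \Phi_p(\tau)&=\delta(\tau)I_n,
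\end{aligned}\tag{11}
$$
and sets $e_p(t,\vartheta)=C(X_p(t)+\Phi_p(t)\vartheta)$. It also keeps an estimate $\vartheta_p\in\mathbb R^n$ and a list of triggering times with their data. At the start of each window, the estimate is reset to zero and the list is emptied, while the weight is retained.

The *forecast* of model $p$ is $e_p(t,\vartheta_p)$. The model *misses* at $t_k$ if, before any update,
$$
|e(t_k)-e_p(t_k,\vartheta_p)|\ge\delta(t_k)/\ell. \tag{12}
$$
At a miss, $W_p$ is halved. If the list has fewer than $n$ entries, then $t_k$ is also added to it, and $\vartheta_p$ becomes the point of least norm in the convex set
$$
\big\{\|\vartheta\|\le R:\ |e(s)-e_p(s,\vartheta)|\le H^{-(n+1)}\delta(s)\text{ for all listed }s\big\}. \tag{13}
$$
We take $\vartheta_p=0$ if this set is empty.

The output $e_{\rm med}(t)$ of the bank is the weighted median of the forecasts. This is the smallest number such that the forecasts not exceeding it carry at least half of the total weight. The forecasts not below it then also carry at least half.

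**The control law.** For $j=0,1,\dots$, *stage* $j$ is the interval $[4^j-1,\,4^{j+1}-1)$. On it we run a new bank with $T=2^j$, so the stage contains $3\cdot2^j$ windows. On $[t_k,t_{k+1})$, we apply (2) together with
$$
u=\Psi\eta+\kappa(\hat e,\zeta),\qquad
\hat e(t)=\begin{cases}e(t_k),&t<t_k+h,\\ e_{\rm med}(t),&t\ge t_k+h.\end{cases} \tag{14}
$$
The event-triggered mechanism is
$$
t_{k+1}=\inf\big\{t>t_k:\ |\kappa(\hat e(t),\zeta(t))-\kappa(e(t),\zeta(t))|\ge\delta(t)\big\}. \tag{15}
$$
In (15), $\hat e$ is computed from the samples up to $t_k$. When instants coincide, window and stage resets come first, then the test (15), and then the update with the new sample. The sensor can evaluate (15) by running a copy of the controller.

The key fact is that a sufficiently accurate model misses at most $n$ times per window, however long the window is.

**Lemma 3.2.** Under Assumptions 2.1–2.3 and 3.1, there is $T_0\ge1$, independent of $\nu$, with the following property. Consider a solution as in Lemma 3.1 and a window $[\tau,\tau+T)$ with
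$$
T\ge T_0,\qquad \tau\ge\tau_\nu,\qquad \delta(\tau)\le H^{-(n+3)}. \tag{16}
$$
If $\|p-\mu(0)\|\le H^{-(n+3)}$, then model $p$ misses at most $n$ times in this window, wherever the triggering times lie.

*Proof:* **Step 1.** Put $\vartheta^*=X(\tau)/\delta(\tau)$, so that $\|\vartheta^*\|\le R$. The residual $E=X-X_p-\Phi_p\vartheta^*$ satisfies $E(\tau)=0$ and
$$
\dot E=A(\mu_p)E+\big[F(X,\mu)-A(\mu)X\big]+\big[A(\mu)-A(\mu_p)\big]X+\big[D(w)-D(w_p)\big]\bar u .
$$
By (7) and (8), $X$ and $\bar u$ are $O(\delta(\tau))$ on the window, and the first bracket is $O(\delta(\tau)^2)$. By Assumption 2.1, $\mu(t)-\mu_p(t)=O(H^{-(n+3)})$ for all $t$. The last three terms therefore have total norm at most $c_4H^{-(n+3)}\delta(\tau)$, where $c_4$ is independent of $T$, $\tau$ and $\nu$.

On the window, $\delta(\tau)\le\exp(T)\delta(t)$. It follows that
$$
\|E(t)\|\le T\exp((L-1)T)\,c_4H^{-(n+3)}\delta(t)\le c_4H^{-(n+2)}\delta(t).
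$$
Once $H\ge c_4$, we obtain
$$
|e(t)-e_p(t,\vartheta^*)|\le H^{-(n+1)}\delta(t). \tag{17}
$$
In particular, the set (13) always contains $\vartheta^*$.

**Step 2.** Suppose that there are at least $n+1$ misses, and let $s_1<\dots<s_{n+1}$ be the first ones. Let $\vartheta_i$ be the estimate used in (12) at $s_i$. Define
$$
\Gamma_{li}=\frac{C\Phi_p(s_l)(\vartheta_i-\vartheta^*)}{\delta(s_l)},\qquad 1\le l,i\le n+1.
$$
The matrix $\Gamma$ has rank at most $n$, so $\det\Gamma=0$. Its entries satisfy three bounds:

- $|\Gamma_{li}|\le2RH$ for all $l,i$, by (11);
- $|\Gamma_{li}|\le2H^{-(n+1)}$ for $l<i$, by (13) and (17);
- $|\Gamma_{ii}|\ge1/\ell-H^{-(n+1)}\ge1/(2\ell)$ when $H\ge2\ell$, by (12) and (17).

In the expansion of the determinant, every permutation other than the identity uses an entry with $l<i$. Hence
$$
(2\ell)^{-(n+1)}\le(n+1)!\cdot2H^{-(n+1)}(2RH)^n=\frac{2(n+1)!\,(2R)^n}{H}.
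$$
This is false when $T_0$ is large enough. $\square$

We can now state the main result.

**Theorem 3.1.** Under Assumptions 2.1–2.3 and 3.1, the control law (2), (14) with the mechanism (15) solves Problem 2.1. More precisely, there is $c>0$, and for every $\nu>0$ there are positive constants $R_\nu,\tau_\nu,h_\nu,N_\nu$, such that for all $\mu(0)\in\Omega$ and $\|X(0)\|\le\nu$:

(i) the solution exists and is bounded on $[0,\infty)$, and $|e(t)|\le R_\nu\exp(-\gamma t)$;

(ii) $t_{k+1}-t_k\ge h_\nu$ for all $k$, and $t_{k+1}-t_k\ge h$ whenever $t_k\ge\tau_\nu$;

(iii) $\mathcal N(t)\le N_\nu+c\sqrt t$ for all $t\ge0$.

The constants $\gamma$, $h$ and $c$ do not depend on the initial state.

*Proof:* **Proof of Parts (i) and (ii).** For fixed weights, the weighted median is a Lipschitz function of the forecasts. The closed loop is therefore a locally Lipschitz differential equation between the instants $t_k$, $t_k+h$ and the window endpoints. The left side of the inequality in (15) is right-continuous and vanishes at $t_k$. Hence $t_{k+1}>t_k$, and the inequality holds in the test at $t_{k+1}$ whenever that time is finite.

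By (14) and (15), condition (7) holds on the maximal interval of existence, and so does (8). Thus $|\dot e(t)|\le\Lambda_\nu\delta(t)$ for some $\Lambda_\nu>0$. Let $\ell_\nu>0$ be a constant for which (9) holds on $\|X\|\le R_\nu$, $|d|\le2R_\nu$. For $t\le t_{k+1}$ with $t_k<t<t_k+h$, we have $\delta(t_k)<3\delta(t)$, and therefore
$$
|\kappa(e(t_k),\zeta(t))-\kappa(e(t),\zeta(t))|<3\ell_\nu\Lambda_\nu(t-t_k)\,\delta(t).
$$
Consequently $t_{k+1}-t_k\ge h_\nu:=\min\{h,1/(3\ell_\nu\Lambda_\nu)\}$. If $t_k\ge\tau_\nu$, the same estimate holds with $\ell$ and $\Lambda$, and gives $t_{k+1}-t_k\ge h$.

By (7) and (8), the signals $z,x,\eta,\zeta,u$ are bounded. In stage $j$, the variables $X_p$ and $\Phi_p$ are bounded by a constant multiple of $\exp(L2^j-\gamma(4^j-1))$, which is bounded in $j$. Also $\|\vartheta_p\|\le R$ and $0<W_p\le1$. Neither finite escape nor accumulation of events can occur, so the solution exists on $[0,\infty)$. Parts (i) and (ii) follow.

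**Proof of Part (iii).** Consider an event at a time $t_{k+1}\ge\tau_\nu+h$. Then $t_{k+1}\ge t_k+h$. This follows from (ii) if $t_k\ge\tau_\nu$, and is immediate otherwise. The test (15) at $t_{k+1}$ therefore uses $\hat e=e_{\rm med}$, and (9) implies
$$
|e_{\rm med}(t_{k+1})-e(t_{k+1})|\ge\delta(t_{k+1})/\ell .
$$
Every model whose forecast equals the median, or lies on the side of the median away from $e(t_{k+1})$, misses. These models carry at least half of the total weight. Hence each event after $\tau_\nu+h$ multiplies the total weight by at most $3/4$.

Choose $j_\nu$ such that, for all $j\ge j_\nu$,
$$
2^j\ge T_0,\qquad 4^j-1\ge\tau_\nu+h,\qquad \gamma(4^j-1)\ge(n+3)L2^j.
$$
Every window of such a stage satisfies (16). By Lemma 3.2, a model nearest to $\mu(0)$ misses at most $3n2^j$ times during the stage. Let $K_j$ be the number of events in the stage. Comparing the weight of this model with the total weight, and using (10), we get
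$$
2^{-3n2^j}\le\exp(c_32^j)\,(3/4)^{K_j}.
$$
Thus $K_j\le4(c_3+3n)2^j$.

The stages that meet $[0,t]$ have $4^j\le t+1$, so their values $2^j$ sum to at most $2(\sqrt t+1)$. At most $1+4^{j_\nu}/h_\nu$ events precede stage $j_\nu$. This proves (iii) with $c=8(c_3+3n)$. $\square$

**Corollary 3.1.** Let Assumptions 2.1–2.3 and 3.1 hold.

(a) Fix $T\ge T_0$ and use a single bank with window length $T$ on $[0,\infty)$. The controller is then finite-dimensional, Parts (i) and (ii) of Theorem 3.1 hold, and $\limsup_{t\to\infty}\mathcal N(t)/t\le3n/T$.

(b) Let $u_c=\Psi\eta+\kappa(\hat e,\zeta)$, and apply the piecewise constant input $u(t)=u_c(s_i)$ on $[s_i,s_{i+1})$, where $s_0=0$ and
$$
s_{i+1}=\inf\{t>s_i:|u_c(t)-u_c(s_i)|\ge\delta(t)\}.
$$
This test is performed after any sampling update, and $\bar u=u-\Psi\eta$ is used in (2) and (11). Then Theorem 3.1 and Part (a) remain valid. The times $s_i$ require no further samples and have no finite accumulation point.

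*Proof:* (a) The proof of (i) and (ii) carries over, since $H$ is now fixed. All sufficiently late windows satisfy (16). If $K$ events occur before these windows or before $\tau_\nu+h$, the comparison of weights gives
$$
2^{-K-n(1+t/T)}\le|P|\,(3/4)^{\mathcal N(t)-K}.
$$
The claim follows from $\ln2/\ln(4/3)<3$.

(b) Each of the two mechanisms contributes at most $\delta$ to $|\bar u-\kappa(e,\zeta)|$. Hence (7) holds, and all the preceding estimates apply. On a bounded interval, $u_c$ has finitely many jumps and is Lipschitz between them, while $\delta$ has a positive lower bound. The times $s_i$ therefore cannot accumulate. $\square$

**Remark 3.1.** The square root balances two costs. Over a horizon $t$, estimating the state anew in each window costs $O(t/T)$ events. Selecting a model that is accurate over a whole window costs $O(\ln|P|)=O(T)$ events.

**Remark 3.2.** Theorem 3.1 counts transmitted samples. It does not count the local actuator updates in Corollary 3.1(b), whose number is in general superlinear by Proposition 2.1. The bank may contain $\exp(O(\sqrt t))$ models at time $t$, so no computational efficiency is claimed. As in [1], the error is monitored continuously and without noise.

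## IV. An Example

We now show that the bound of Theorem 3.1 cannot be improved over the class (1), even if each event may carry unlimited information. Consider
$$
\begin{aligned}
\dot z&=\big(a_2(v,w)-1\big)z+a_3(v,w)y,& z(0)&=1,\\
\dot y&=4y+a_1(v,w)z+u,& y(0)&=0,
\end{aligned}\tag{18}
$$
with $e=y$, $w\in\mathbb W=[0,1]$ and
$$
v(t)=\operatorname{col}\big(\cos2\pi t,\ \sin2\pi t,\ \cos2\pi\sqrt2\,t,\ \sin2\pi\sqrt2\,t\big).
$$
We call the coefficients *admissible* if they are smooth, $|a_1|,|a_3|\le1$ and $|a_2|\le1/2$. Assumptions 2.1–2.3 then hold with $\mathbf z=\mathbf u=0$. Assumption 3.1 holds with $V_0=z^2/2$, because $\dot V_0\le-z^2/4+y^2$. Moreover, $\sup|z|\le\max\{1,2\sup|y|\}$.

A *scheme* is a deterministic rule with two parts. It decides from $e|_{[0,t]}$ whether $t$ is a triggering time. At each $t_k$, it selects from $e|_{[0,t_k]}$ the function to be applied as $u$ until the next event. It may know everything about (18) except $w$. We require its closed-loop solutions, called *runs*, to exist on $[0,\infty)$ with locally integrable inputs and finitely many events in bounded intervals. The controllers of Section III are schemes.

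Induction over the events gives the following property.

**(P)** If two values of $w$ define the same map $u\mapsto y$ on $[0,t]$, their runs have the same output and the same events on $[0,t]$. Their inputs agree until the first event after $t$ in either run.

**Theorem 4.1.** Let $\beta:[0,\infty)\to[0,\infty)$ be nondecreasing.

(i) If $\beta(t)=o(\sqrt t)$, there are admissible coefficients such that every scheme with $\sup_{w,t}|e(t)|<\infty$ satisfies $\sup_w\mathcal N(t)\ge\beta(t)$ for all large $t$.

(ii) If $\beta(t)=o(\sqrt{t/\ln t})$, there are admissible coefficients with the following property. For every scheme that keeps $e$ bounded for each $w$, there is a single $w$ for which $\mathcal N(t)\ge\beta(t)$ for all large $t$.

*Proof:* We first construct smooth functions of $v$ that act as isolated pulses in time. Identify the torus containing $v(t)$ with $(\mathbb R/\mathbb Z)^2$, so that $v(t)$ has coordinates $(\varphi_1,\varphi_2)=(t,\sqrt2\,t)$. A smooth function on this torus extends to $\mathbb R^4$, with the same bound, by a radial cutoff.

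For $i=1,2,3$, choose a smooth function $\psi_i:\mathbb R\to[0,1]$ with integral $1/4$ and compact support in $((i-1)/3,i/3)$. Choose a smooth function $\chi$ with values in $[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For integers $0\le m<Q$, put
$$
\Pi^i_{m,Q}=\psi_i(\varphi_1)\,\chi\Big(4Q\operatorname{dist}\big(\varphi_2-\sqrt2(\varphi_1+m),\mathbb Z\big)\Big),\qquad0\le\varphi_1<1 .
$$
This function is smooth on the torus, and its $C^l$ norm is $O(Q^l)$ for each fixed $l$, uniformly in $m$. Since $\operatorname{dist}(k\sqrt2,\mathbb Z)\ge1/(4|k|)$ for integers $k\ne0$,
$$
\Pi^i_{m,Q}(v(t))=\psi_i(t-m),\qquad 0\le t\le Q. \tag{19}
$$
For an interval $I\subset[0,1]$ of length $|I|$, let $\chi_I(w)\in[0,1]$ be a smooth cutoff that vanishes outside $I$, equals $1$ on its middle half, and has $C^l$ norm $O(|I|^{-l})$. Below we repeatedly use $\frac14\exp(-1)\ge\exp(-3)$.

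**Proof of Part (i).** Choose nondecreasing integers $\omega_J\ge14$, $J\ge1$, tending to infinity so slowly that
$$
\beta\big((J+1)^2\omega_{J+1}\big)\le J/3\quad\text{for all large }J. \tag{20}
$$
For each $J$, write $T=J\omega_J$ and $\varepsilon=\exp(-T)$. To each $J$ and each pair $\sigma,\sigma'\in\{\pm1\}^J$, assign an interval $I\subset[0,1]$ of length $8^{-J}$. These lengths sum to $1$, so the interiors can be chosen disjoint. Set $a_2=0$ and
$$
a_1=\sum_{J,\sigma,\sigma'}\varepsilon\chi_I(w)\sum_{m=0}^{J-1}\sigma_m\Pi^1_{mT,JT},\qquad
a_3=\sum_{J,\sigma,\sigma'}\varepsilon\chi_I(w)\sum_{m=0}^{J-1}\sigma'_m\Pi^3_{(m+1)T-1,JT}.
$$
The terms with index $J$ have total $C^l$ norm $O\big(4^JJ\exp(-J\omega_J)(8^JJ^2\omega_J)^l\big)$, which is summable in $J$. Also $J\varepsilon\le1$. The coefficients are therefore admissible.

Fix a scheme and $J$, and let $w$ range over the midpoints of the intervals with index $J$. We choose the signs successively. Write $z_m=z(mT)$, which depends only on the signs with index less than $m$.

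By (19), on the block $(mT,(m+1)T]$ the coefficient $a_1$ acts only during the first unit of time, and $a_3$ only during the last. By (P), the output and the events up to $(m+1)T$ depend neither on $\sigma'_m$ nor on later signs. Moreover,
$$
z_{m+1}=\exp(-T)z_m+\sigma'_m\varepsilon\,\Upsilon,\qquad
\Upsilon=\int_0^1\exp(s-1)\psi_3(s)\,y((m+1)T-1+s)\,ds .
$$
Once $\sigma_m$ is chosen, we choose $\sigma'_m$ so that $|z_{m+1}|=\exp(-T)|z_m|+\varepsilon|\Upsilon|$.

If some value of $\sigma_m$ produces an event in the block, we choose it. Then $|z_{m+1}|\ge\exp(-T)|z_m|$.

Otherwise, by (P), both values of $\sigma_m$ produce the same input on the block. During its last unit of time, the difference of the two outputs has constant sign and magnitude
$$
2\varepsilon|z_m|\int_0^1\exp\big(4(t-mT-s)-s\big)\psi_1(s)\,ds\ge2\varepsilon|z_m|\exp(4T-11).
$$
The two values of $\Upsilon$ thus differ by at least $2\varepsilon|z_m|\exp(4T-14)$. We choose the sign with the larger $|\Upsilon|$ and obtain
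$$
|z_{m+1}|\ge\exp(2T-14)|z_m|\ge\exp(T)|z_m|.
$$

If $K$ of the $J$ blocks of the resulting run contain an event, then $|z(JT)|\ge\exp(T(J-2K))$. The uniform bound on $e$ gives a uniform bound on $z$, so $K\ge J/3$ for large $J$. For $J^2\omega_J\le t<(J+1)^2\omega_{J+1}$, condition (20) now gives $\sup_w\mathcal N(t)\ge J/3\ge\beta(t)$.

**Proof of Part (ii).** The proof has three steps.

**Step 1: the coefficients.** Choose a nondecreasing function $\omega(t)\to\infty$ with $2\le\omega(t)\le2+\ln(1+t)$ and $\beta(t)^2\omega(t)\ln t=o(t)$. Set $a_1=\psi_1(\varphi_1)$ and $a_3=\psi_3(\varphi_1)$.

A *word* is a sequence $\alpha=((m_1,j_1),\dots,(m_k,j_k))$ of integer pairs with $0\le m_1<\dots<m_k$ and $0\le j_i\le m_i+1$. Assign to it a closed interval $I_\alpha$ of length $\prod_{i\le k}(2m_i+2)^{-4}$, with $I_\emptyset=[0,1]$. Since
$$
\sum_{m\ge0}(m+2)(2m+2)^{-4}<\tfrac14,
$$
the intervals of the one-letter extensions of $\alpha$ can be placed disjointly in the middle half of $I_\alpha$. Also $\sum_{\alpha\neq\emptyset}|I_\alpha|\le1/3$. Define
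$$
\varepsilon_\alpha=|I_\alpha|^{\omega(m_k)},\qquad
a_2=\sum_{\alpha\ne\emptyset}j_k\,\varepsilon_\alpha\,\chi_{I_\alpha}(w)\,\Pi^2_{m_k,2m_k+2},
$$
where $(m_k,j_k)$ is the last letter of $\alpha$.

Because $j_k\le2m_k+2\le|I_\alpha|^{-1}$, we have $0\le a_2\le1/3$, and the term indexed by $\alpha$ has $C^l$ norm $O(|I_\alpha|^{\omega(m_k)-2l-1})$. Only finitely many words have $\omega(m_k)<2l+2$. Hence $a_2$ is smooth, and the coefficients are admissible.

An infinite word determines a point $w$ through its nested intervals. At this point only its prefixes contribute to $a_2$, each with cutoff equal to $1$. We associate a run with a finite word by appending infinitely many letters with $j=0$.

**Step 2: choice of the word.** Start with $m_1=0$. Suppose that the first $k-1$ letters and $m=m_k$ have been chosen. Compare the $m+2$ runs obtained by appending $(m,j)$ with $0\le j\le m+1$. They have the same amplitude $\varepsilon_\alpha$, which we denote by $\varepsilon_k$.

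By (19), their coefficients on $[0,2m+2]$ differ only through the term $j\varepsilon_k\psi_2(t-m)$. Since $a_1$ vanishes on $[m+1/3,m+1]$, property (P) applies on $[0,m+1]$. The value $z(m)$ is common to these runs. Since $a_3$ acts after $a_2$ in each unit interval,
$$
z(m+1)=z(m)\exp(-1+\varpi+j\varepsilon_k/4)+\Upsilon,
$$
where $\varpi\ge0$ and $\Upsilon$ do not depend on $j$. Any two of these values differ by at least $\exp(-3)\varepsilon_k|z(m)|$.

For each run, record the least integer $m'\in[m+1,2m]$ such that $(m',m'+1]$ contains an event. Record $m'=2m+1$ if there is none. There are $m+1$ possible records and $m+2$ runs, so two runs have the same record $m'$. Neither has an event in $(m+1,m']$, and their inputs therefore agree up to $m'$.

On $[m+1,m']$, their difference $(\Delta z,\Delta y)$ solves (18) with $u=0$ and $\Delta y(m+1)=0$. Order the two runs so that $\Delta z(m+1)\ge0$. Since $a_1,a_2,a_3\ge0$, both components remain nonnegative, and $\Delta z\ge\exp(-1)\Delta z(m+1)$ during the first unit of time.

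If $m'\ge m+2$, the first pulse of $a_1$ gives
$$
\Delta y(t)\ge\exp\big(4(m'-m)-11\big)\Delta z(m+1),\qquad m'-\tfrac13\le t\le m'.
$$
The last pulse of $a_3$ then gives
$$
\Delta z(m')\ge\exp\big(4(m'-m)-14\big)\Delta z(m+1).
$$
This last inequality is trivial if $m'=m+1$. In both cases, one of the two runs satisfies
$$
|z(m')|\ge\varepsilon_k\exp\big(4(m'-m)-18\big)|z(m)|. \tag{21}
$$
Let $j_k$ be its index and set $m_{k+1}=m'$. By (19) and (P), later letters change neither $z$ on $[0,m']$ nor the events on $[0,m'+1]$.

**Step 3: counting.** Consider the run of the resulting infinite word, and let $m_K\le t<m_{K+1}$. For $k\le K$, we have $\ln(1/\varepsilon_k)\le4K\omega(t)\ln(2t+2)$. Multiplying the inequalities (21) gives
$$
4t\le\ln\sup|z|+18K+4K^2\omega(t)\ln(2t+2).
$$
Since $z$ is bounded, $K\ge c'\sqrt{t/(\omega(t)\ln t)}$ for some $c'>0$ and all large $t$.

For each $k\le K-2$, either $(m_{k+1},m_{k+1}+1]\subset[0,t]$ contains an event, or $m_{k+1}+1=2(m_k+1)$. The second case occurs at most $\log_2(t+1)$ times. Therefore
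$$
\mathcal N(t)\ge K-2-\log_2(t+1).
$$
By the choice of $\omega$, this exceeds $\beta(t)$ for all large $t$. $\square$

**Remark 4.1.** The bounds of Theorem 3.1 are uniform in $w$. Part (i) thus shows that $\sqrt t$ cannot be replaced there by any nondecreasing function of smaller order. This is a statement about the whole class, and a particular plant may need fewer events.

## V. Conclusion

For smooth plants satisfying the assumptions of [1], we have strengthened event-triggered practical regulation to global exact regulation with exponential convergence, a positive minimum inter-event time and $O(\sqrt t)$ transmitted error samples. The design generates the input between samples from a growing bank of models, and a fixed bank achieves an arbitrarily small positive rate. For deterministic schemes, the order $\sqrt t$ is optimal over the class among bounds that are uniform in the parameter. For individual parameter values, a factor $\sqrt{\ln t}$ remains between the upper and lower bounds. Closing this gap and treating measurement noise are left open.

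## Appendix

### A. Proof of Proposition 2.1

*Proof:* Put $u^*(t)=\mathbf u(v(t),w)$ and $\bar g_i=g_i(z,y,v,w)-g_i(\mathbf z,q,v,w)$. Then $\bar g_i\to0$, $\bar x_1=e\to0$, and
$$
\dot{\bar x}_i=\bar x_{i+1}+\bar g_i\quad(i<r),\qquad \dot{\bar x}_r=b(u-u^*)+\bar g_r .
$$
Fix $d>0$. Integration by parts and induction on $i$ show that $\int\psi(s)\bar x_i(t+s)\,ds\to0$ as $t\to\infty$, for every smooth $\psi$ with compact support in $(0,d)$. One more step gives the same conclusion for $u-u^*$.

Take such a $\psi\ge0$, not identically zero, and set $\Theta(t)=\int\psi'(s)u^*(t+s)\,ds$. Let $\mathcal E$ be the set of $t$ for which $(t,t+d)$ contains no event. For $t\in\mathcal E$, we have $\int\psi'(s)u(t+s)\,ds=0$. Hence $\Theta(t)\to0$ as $t\to\infty$ in $\mathcal E$.

The function $u^*$ is a nonconstant trigonometric polynomial. For small $d$, the Fourier transform of $\psi$ vanishes at none of its frequencies, so $\Theta$ is a nonzero trigonometric polynomial. Its translates have compact closure in $C[0,1]$. Translation preserves the moduli of the coefficients, so every element of this closure is a nonzero trigonometric polynomial and has finitely many zeros in $[0,1]$.

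By compactness, the measure of $\{s\in[0,1]:|\Theta(t+s)|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly in $t$. Thus $\mathcal E$ has density zero. The set $[0,t]\setminus\mathcal E$ has measure at most $d\,\mathcal N(t+d)$. Therefore $\liminf\mathcal N(t)/t\ge1/d$, and $d$ is arbitrarily small. $\square$

### B. One Technical Lemma

The following is the recursive design of [1], [4], adapted to the filter (2).

**Lemma A.1.** Under Assumptions 2.1–2.3 and 3.1, there are smooth positive functions $\rho_1,\dots,\rho_r$ and a $C^1$ positive definite proper function $U$ satisfying (6).

*Proof:* We use two standard facts, in which $\mathsf x$ is a vector, $d$ is a scalar and $\mu\in\Omega$.

(F1) If $\phi(\mathsf x,d,\mu)$ is smooth and $\phi(0,0,\mu)=0$, then $\|\phi\|^2\le l(\mathsf x)\|\mathsf x\|^2+k(d)d^2$ for some smooth positive functions $l$ and $k$.

(F2) Suppose that a system with state $\mathsf x$ and input $d$ has a Lyapunov function as in Assumption 3.1. Then, for every smooth $\Delta\ge0$, there are a $C^1$ positive definite proper function $V$ and a smooth positive function $\bar k$ with $\dot V\le-\Delta(\mathsf x)\|\mathsf x\|^2+\bar k(d)d^2$. This is the change of supply functions of [22], in the form used in [1].

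Since the matrix in the $Y$-equation of (3) is Hurwitz, there is a positive definite quadratic form in $Y$ whose derivative is at most $-\|Y\|^2+c_5\|\phi_0\|^2$. Apply (F1) to $\phi_0$, and add the function given by (F2) for the $\bar z$-subsystem with $\Delta=1+c_5l$. This gives $U_0(Z)$ with $\dot U_0\le-\|Z\|^2+k_0(e)e^2$ for a smooth positive function $k_0$.

Put $X_0=Z$ and $X_i=\operatorname{col}(X_{i-1},\check\zeta_i)$. Suppose that $\rho_1,\dots,\rho_{i-1}$ have been chosen so that (F2) applies to the $X_{i-1}$-subsystem with input $\check\zeta_i$. By (3) and (4),
$$
\dot{\check\zeta}_i=b_i\big(\check\zeta_{i+1}-\rho_i(\check\zeta_i)\check\zeta_i\big)+\check\phi_i(X_{i-1},\check\zeta_i,\mu),
$$
where $b_1=b(w)$ and $b_i=1$ for $i>1$. The function $\check\phi_i$ is smooth, vanishes at $X_i=0$, and does not depend on $\rho_i$.

Take $l,k$ from (F1) for $\check\phi_i$, and take $V,\bar k$ from (F2) with $\Delta=l+1$. By Young's inequality, $U_i=V+\check\zeta_i^2/2$ satisfies
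$$
\dot U_i\le-\|X_{i-1}\|^2-\Big(b_i\rho_i-k-\bar k-\frac{1+b_i^2}{4}\Big)\check\zeta_i^2+\check\zeta_{i+1}^2 .
$$
Since $b$ is bounded and bounded away from zero on $\mathbb W$, we can choose $\rho_i$ so that the bracket is at least $1$. Then $\dot U_i\le-\|X_i\|^2+\check\zeta_{i+1}^2$, and the induction continues. Finally, $\check\zeta_{r+1}=\bar u-\kappa$, so $U=U_r$ satisfies (6). $\square$
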